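# On the limits of almost sure discretisation of filter transforms of Gaussian cyclic long-memory processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ayache, Kravchenko and Olenko carried the filtered method of moments over to discrete samples, assuming a Hölder covariance $B$ and a summability condition on the sampling steps. We determine how far these hypotheses can be weakened for stationary Gaussian processes, band-limited filters and sufficiently long observation windows. At a fixed scale, the discrete transforms with steps $1/n$, $n\in S$, converge almost surely for all processes with $B(0)-B(t)=O(\omega(t))$ if and only if $\omega(1/N)V_S(N)\to0$. Here $V_S(N)$ is the Vapnik–Chervonenkis dimension of the sets $n\mathbb N\cap[1,N]$, $n\in S$. The same condition decides whether some choice of growing scales keeps the first statistic of the method strongly consistent. For $S=\mathbb N$ it reads $\omega(t)=o(\log\log(1/t)/\log(1/t))$. For arbitrary methods that use one grid at a time, the exact condition is $\omega(t)=o(1/\log\log(1/t))$. We also characterise the step sequences that need no regularity, and find the optimal almost sure rate at a fixed scale for Hölder exponents below 2. The counterexamples have cyclic long memory with prescribed parameters, but in general they violate the growth conditions at infinity of the original model.

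## 1. Introduction

A cyclic long-memory process has a spectral density with poles of order $2\alpha$ at nonzero frequencies $\pm s_0$. The publications [1, 2] estimated $(s_0,\alpha)$ from filter transforms of a continuously observed trajectory. The paper [3] replaced these transforms by sums over grids with steps $\delta_j$ in windows $[-\theta_j,\theta_j]$, and proved that the estimates remain strongly consistent. Its main tool is the almost sure closeness of the discrete and continuous transforms. For accuracy $r_j$, this is derived under conditions that include
$$B(0)-B(t)=O(t^s),\qquad \sum_j\theta_j^2\delta_j^s r_j^{-2}<\infty. \tag{1}$$

Errors in mean square or in probability of sampled integrals, wavelet coefficients and sampling series were studied in [4, 10, 15]. The closest almost sure results concern Riemann sums of periodic functions, see the account in [16]. Jessen [9] proved convergence almost everywhere along nested grids. Marcinkiewicz and Salem [12] proved it along all the grids $n^{-1}\mathbb Z$ under an $L_2$ Hölder condition, the counterpart of the first condition in (1). Rudin [14] constructed bounded functions with divergent sums when the numbers of nodes contain arbitrarily large arithmetically independent sets. The corresponding dimension was studied in [13]. Bourgain [5] obtained divergence from an entropy criterion based on Gaussian randomisation. We know of no result that gives the exact regularity needed for an arbitrary set of integer rates.

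This paper gives such a result for stationary Gaussian processes and filters satisfying Assumption 1 below. Theorems 1–4 concern a transform at a fixed scale, and Theorem 5 concerns growing scales.

- Under a Hölder condition of order $s$, no summability of the steps is needed. The error is almost surely $O(\delta^{s/2}\sqrt{\log\log(1/\delta)})$. For $s<2$, no method improves this rate on dyadic grids (Theorem 1).
- For integer sampling rates, the Hölder condition can be replaced by a necessary and sufficient condition (Theorem 2).
- Along all integer rates, the formula of [3] is not the best possible. A method that discards samples needs less regularity, and no method using one grid at a time needs less than it does (Theorem 3).
- The sequences of real steps that need no regularity have an arithmetic description (Theorem 4).
- The condition of Theorem 2 also decides whether the first statistic of [3] can be made strongly consistent (Theorem 5).

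The proofs write the aliasing error at rate $n$ as a sum of independent Gaussian variables indexed by the multiples of $n$. This links the problem to Gaussian processes indexed by sets. For those, Dudley [6] and Durst and Dudley [7] showed that regularity under all measures amounts to finite Vapnik–Chervonenkis (VC) dimension. An exact condition in unbounded dimension requires a further argument, which uses greatest common divisors. The lower bound for arbitrary methods uses a covariance built from the Chinese remainder theorem.

Section 2 contains notation and auxiliary results. Sections 3–7 prove the five theorems in turn, and Section 8 lists open problems.

## 2. Definitions and assumptions

The letters $C$ and $c$ denote positive constants that may change from line to line. Let $\mathcal G$ be the class of measurable, mean-square continuous, real, centred stationary Gaussian processes. For $X\in\mathcal G$, let $B$ be its covariance and $F$ its spectral measure, and write $X(t)=\int e^{it\lambda}Z(d\lambda)$.

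**Definition 1.** A *modulus* is a nondecreasing function $\omega:(0,1]\to(0,\infty)$ such that $\omega(0+)=0$ and $\omega(t)/t$ is nonincreasing. The class $\mathcal G(\omega)$ consists of all $X\in\mathcal G$ with $B(0)-B(t)=O(\omega(t))$.

**Definition 2.** Fix $s_0>1$ and $\alpha\in(0,1/2)$. The class $\mathcal C$ consists of all $X\in\mathcal G$ with spectral density
$$f(\lambda)=\frac{h(\lambda)}{|\lambda^2-s_0^2|^{2\alpha}},$$
where $h$ is even, positive, infinitely differentiable and equal to 1 on $[-2s_0,2s_0]$. We fix one process $X_0\in\mathcal C$ whose numerator $h_0$ is a Schwartz function.

*Remark 1.* Processes in $\mathcal C$ satisfy [3, Assumption 1], except possibly its two growth conditions. These ask that $h$ be bounded and that $\int h(\lambda)(1+|\lambda|)^{-\varepsilon}d\lambda<\infty$ for all $\varepsilon>0$. The second gives $\int|\lambda|^sf(\lambda)d\lambda<\infty$ for $0<s<4\alpha$, and so implies a Hölder condition. It must therefore be dropped in any study of weaker regularity.

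**Assumption 1.** The filter $\psi\in L_1\cap L_2$ is real and nonzero, $\operatorname{supp}\widehat\psi\subset[-A,A]$, and $|\psi(u)|\le C|u|^{-q}$ with $q>3/2$. Scales satisfy $a\ge2A$ and steps satisfy $0<\delta\le1$.

This assumption holds throughout. Its conditions on $\psi$ and $a$ are among those of [3, Lemma 3]. For given $(a,b)$, put
$$\varphi(t)=a^{-1/2}\psi\Big(\frac{t-b}a\Big),\qquad H(\lambda)=\int e^{i\lambda t}\varphi(t)dt .$$
Then $|H(\lambda)|=\sqrt a\,|\widehat\psi(a\lambda)|$. The function $H$ is absolutely continuous, vanishes outside $[-1/2,1/2]$, and $H'\in L_2$. The filter transform and its discrete version are
$$d=d(a,b)=\int\varphi(t)X(t)dt=\int H\,dZ,\qquad d^{(\delta)}=d^{(\delta)}(a,b)=\sum_{l\in\mathbb Z}X(l\delta)\int_{l\delta}^{(l+1)\delta}\varphi(t)dt .$$

**Definition 3.** A *method* along $(\delta_j)$ is a sequence of random variables $T_j$, each a Borel function of $(X(l\delta_j))_{l\in\mathbb Z}$. These functions may be nonlinear and may depend on the law of $X$.

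*Remark 2.* The transform $d^{(\theta,\delta)}$ of [3] is obtained by replacing $\varphi$ with $\varphi 1_{[-\theta,\theta]}$. By Minkowski's inequality, for $\theta>|b|$,
$$\mathbb E\big(d^{(\theta,\delta)}-d^{(\delta)}\big)^2\le B(0)\Big(\int_{|t|>\theta}|\varphi|\Big)^2\le\frac{Ca^{2q-1}}{(\theta-|b|)^{2q-2}}. \tag{2}$$
Hence Theorems 2–4 hold for truncated transforms if $\sum_j\theta_j^{2-2q}<\infty$, and Theorem 1 holds if $\sum_j\theta_j^{2-2q}\delta_j^{-s}<\infty$. The lower bounds for methods apply to all windows.

We use three standard facts, see [6, 11]. In the first two, $G^*=\sup_i|G_i|$ for a countable centred Gaussian family $(G_i)$.

**(G1)** If $P(G^*<\infty)>0$, then $\mathbb EG^*<\infty$. In that case $P(G^*>\mathbb EG^*+x)\le e^{-x^2/(2\sigma^2)}$ for $x>0$ and $\sigma^2\ge\sup_i\mathbb EG_i^2$.

**(G2)** If $K$ of the variables are at mutual $L_2$ distances at least $\varepsilon$, then $\mathbb EG^*\ge c\varepsilon\sqrt{\log K}$ (Sudakov's inequality).

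**(G3)** Let $\xi_m$ be independent centred Gaussian variables with variances $\mu_m$, where $\sum\mu_m\le M$. Let $\mathcal E$ be a countable class of sets with VC dimension at most $v$, $v\ge1$. If $\sum_{m\in E}\mu_m\le u\le M$ for all $E\in\mathcal E$, then
$$\mathbb E\sup_{E\in\mathcal E}\Big|\sum_{m\in E}\xi_m\Big|\le C\sqrt{uv\log(eM/u)},$$
with an absolute constant $C$. This is Dudley's entropy inequality combined with his bound $(CM/\varepsilon^2)^{Cv}$ on the covering numbers.

**Lemma 1.** Let $\nu=2\pi/\delta$ and $\chi(x)=\int_0^1e^{-ixy}dy$. Then $d^{(\delta)}=\int\Psi_\delta\,dZ$, where
$$\Psi_\delta(\lambda)=\sum_{k\in\mathbb Z}H(\lambda-k\nu)\,\chi(\delta(\lambda-k\nu)). \tag{3}$$
Moreover, for $t>0$,
$$F(|\lambda|\ge2/t)\le2\sup_{0\le u\le t}(B(0)-B(u)). \tag{4}$$

*Proof.* The function (3) is continuous and $\nu$-periodic. By Fourier inversion, its $l$th Fourier coefficient is
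$$\frac1\nu\int H(\lambda)\chi(\delta\lambda)e^{-il\delta\lambda}d\lambda=\delta\int_0^1\varphi(l\delta+y\delta)dy .$$
These coefficients are absolutely summable, which gives the first claim. For the second, note that $t^{-1}\int_0^t(1-\cos\lambda u)du\ge1/2$ when $|\lambda|t\ge2$, and integrate against $F$. ∎

The terms of (3) have disjoint supports. We will also use $|\chi(x)-1|\le|x|/2$.

**Lemma 2.** Let $X_0,Y_1,Y_2,\dots\in\mathcal G$ be independent. Suppose that $Y_r$ has variance at most $C\varepsilon_r$ and a smooth spectral density supported in $\{L_r\le|\lambda|\le CN_r\}$, where $2s_0<L_r\to\infty$. If $\omega$ is a modulus and
$$\varepsilon_{r+1}\le\varepsilon_r/2,\qquad N_{r+1}\ge2N_r\ge2,\qquad\varepsilon_r\le C\omega(1/N_r),$$
then $X=X_0+\sum_rY_r$ has a version in $\mathcal C\cap\mathcal G(\omega)$.

*Proof.* The sum of the spectral densities is locally finite and integrable, so $X\in\mathcal C$. Next,
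$$B(0)-B(t)\le Ct^2+C\sum_r\varepsilon_r\min(1,N_r^2t^2).$$
The terms with $N_rt\ge1$ sum to at most twice the first of them, hence to at most $C\omega(t)$. If $N_rt<1$, monotonicity of $\omega(t)/t$ gives $\varepsilon_rN_r^2t^2\le C\omega(t)N_rt$. These terms also sum to at most $C\omega(t)$. Finally, $t^2\le\omega(t)/\omega(1)$. ∎

**Lemma 3.** Let $X\in\mathcal G$ have spectral density $f$. Let $g(t)=\int e^{it\lambda}\gamma(\lambda)d\lambda$ be real and nonzero, where $\gamma$ is bounded and supported in a compact set on which $\inf f>0$. Then $X=\zeta g+X'$, where $\zeta$ is a nondegenerate centred Gaussian variable independent of the Gaussian process $X'$.

*Proof.* The real variable $\zeta_0=\int(\overline\gamma/f)\,dZ$ satisfies $\mathbb EX(t)\zeta_0=g(t)$. Take $\zeta=\zeta_0/\mathbb E\zeta_0^2$. Then $X-\zeta g$ is uncorrelated with $\zeta$. ∎

Fix a smooth even function $\kappa$ with $1_{[-7,7]}\le\kappa\le1_{[-8,8]}$. Below, $U$ with various indices denotes independent processes in $\mathcal G$ with spectral density $\kappa$, independent of $X_0$.

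## 3. Hölder Covariances

This section finds the exact rate under the regularity assumption of [3].

**Lemma 4.** Let $X\in\mathcal G$ and $B(0)-B(t)=O(t^s)$, $0<s\le2$. There is $C$ such that, for all $N\ge2\pi$ and countable $\Delta\subset[\pi/N,2\pi/N]$,
$$\mathbb E\sup_{\delta\in\Delta}|d^{(\delta)}-d|\le CN^{-s/2}.$$

*Proof.* For $\nu\in[N,2N]$, put $H_\nu(u)=H(u)\chi(2\pi u/\nu)$. By (3),
$$d^{(2\pi/\nu)}-d=e_0(\nu)+\sum_{K=1,2,4,\dots}e_K(\nu),$$
where
$$e_0(\nu)=\int(H_\nu-H)\,dZ,\qquad e_K(\nu)=\int\sum_{K\le|k|<2K}H_\nu(\lambda-k\nu)Z(d\lambda).$$
Since $|H_\nu-H|\le C/N$ and $|\partial_\nu H_\nu|\le C/N^2$, we have $\mathbb E\sup|e_0|\le C/N$.

Fix $K\ge1$ and put $\sigma^2=(KN)^{-s}$. The kernel of $e_K$ is supported in $\{|\lambda|\ge KN-1/2\}$. By (4), this set has $F$-measure at most $C\sigma^2$. Let $\widetilde H=|H|+|H'|$. Then
$$|\partial_\nu[H_\nu(\lambda-k\nu)]|\le CK\widetilde H(\lambda-k\nu),\qquad\sum_{K\le|k|<2K}\int\widetilde H^2(\lambda-k\nu)d\nu\le C .$$
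By Fubini's theorem, $e_K$ has an absolutely continuous version, and
$$\sup_\nu\mathbb Ee_K^2\le C\sigma^2,\qquad\int_N^{2N}\mathbb Ee_K^2\,d\nu\le C\sigma^2,\qquad\int_N^{2N}\mathbb E(e_K')^2d\nu\le CK^2\sigma^2 .$$
Choose an even integer $p>2/s$. By Gaussianity, the first two bounds give $\int\mathbb Ee_K^{2p-2}d\nu\le C\sigma^{2p-2}$. The Cauchy–Schwarz inequality now yields
$$\mathbb E\sup_\nu e_K^p\le\mathbb Ee_K^p(N)+p\int_N^{2N}\mathbb E|e_K|^{p-1}|e_K'|\,d\nu\le CK\sigma^p .$$
Thus $\mathbb E\sup|e_K|\le CK^{1/p-s/2}N^{-s/2}$, which is summable over dyadic $K$. ∎

**Theorem 1.** (i) Let $X\in\mathcal G$ and $B(0)-B(t)=O(t^s)$, $0<s\le2$. For every sequence $\delta_j\to0$,
$$d^{(\delta_j)}-d=O\Big(\delta_j^{s/2}\sqrt{\log\log(1/\delta_j)}\Big)\quad\text{a.s.}$$

(ii) For $0<s<2$, there are $c>0$ and $X\in\mathcal C$ with $B(0)-B(t)=O(t^s)$ such that every method along $\delta_j=2^{-j}$ satisfies
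$$\limsup_j\frac{|T_j-d|}{\delta_j^{s/2}\sqrt{\log\log(1/\delta_j)}}\ge c\quad\text{a.s.}$$
If $s\ge4\alpha$, this process satisfies [3, Assumption 1] in full.

*Proof.* (i) Apply Lemma 4 to the steps in $[2^{-i},2^{1-i}]$. The lemma also bounds the variances of their errors by $C2^{-is}$. By (G1), the largest of these errors exceeds $C2^{-is/2}(1+\sqrt{\log i})$ with probability at most $i^{-2}$. The Borel–Cantelli lemma gives the claim.

(ii) For large $r_0$, put
$$X(t)=X_0(t)+\sum_{r\ge r_0}2^{-rs/2}\big(U_r(t)\cos(2\pi2^rt)+\widetilde U_r(t)\sin(2\pi2^rt)\big).$$
Then $X\in\mathcal C$, and $B(0)-B(t)\le Ct^2+C\sum_r2^{-rs}\min(1,4^rt^2)=O(t^s)$. The function $h-h_0$ is supported within distance 8 of the points $\pm2\pi2^r$, where it is $O(2^{r(4\alpha-s)})$. Both growth conditions of Remark 1 therefore hold if $s\ge4\alpha$.

By Lemma 3, write $X_0=\zeta\varphi+X_0'$ and $U_r=\eta_r\varphi+U_r'$, with identically distributed $\eta_r$. For $j\ge r_0$, put $W_j=\zeta+\sum_{r\ge j}2^{-rs/2}\eta_r$. Let $\mathcal F_j$ be generated by $W_j$, the $\eta_r$ with $r<j$, and all the processes $X_0',U_r',\widetilde U_r$. These $\sigma$-fields increase, and the samples on $2^{-j}\mathbb Z$ are $\mathcal F_j$-measurable. Since $d=\zeta\|\varphi\|_2^2+\int\varphi X_0'$, we can write
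$$T_j-d=\|\varphi\|_2^2(\widehat\zeta_j-\zeta),$$
with $\widehat\zeta_j$ measurable with respect to $\mathcal F_j$.

Let $\zeta_j=\mathbb E(\zeta|\mathcal F_j)=\mathbb E(\zeta|W_j)$. The variables $\zeta-\zeta_j$ and $\zeta_{j+1}-\zeta_j$ are Gaussian and independent of $\mathcal F_j$. Their variances are $u_j\sim c2^{-js}$ and $u_j-u_{j+1}\sim c(1-2^{-s})2^{-js}$. Put
$$x_j=\sqrt{(u_j-u_{j+1})\log j},\qquad E_j=\{|\widehat\zeta_j-\zeta_{j+1}|>x_j\}\in\mathcal F_{j+1}.$$
Among intervals of a given length, the centred one has the largest Gaussian measure. Hence $P(E_j|\mathcal F_j)\ge P(|N(0,1)|>\sqrt{\log j})$, which is not summable. By Lévy's conditional Borel–Cantelli lemma, almost surely infinitely many $E_j$ occur.

Let $\tau$ be the first $j\ge J$ for which $E_j$ occurs. As $\{\tau=j\}\in\mathcal F_{j+1}$, Chebyshev's inequality gives
$$P(|\zeta-\zeta_{\tau+1}|>x_\tau/2)\le\sup_{j\ge J}4u_{j+1}/x_j^2\le C/\log J .$$
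So, with probability at least $1-C/\log J$, some $j\ge J$ satisfies $|\widehat\zeta_j-\zeta|>x_j/2$. Let $J\to\infty$. ∎

## 4. Integer Sampling Rates

In this section $S\subset\mathbb N$ is infinite, and the steps are $1/n$, $n\in S$.

**Definition 4.** The set $S$ *shatters* a finite set $M\subset\mathbb N$ if for every $E\subset M$ there is $n(E)\in S$ with $M\cap n(E)\mathbb N=E$. Let $V_S(N)$ be the largest size of a shattered subset of $\{1,\dots,N\}$.

Define
$$\xi_m=\int\big(H(\lambda-2\pi m)+H(\lambda+2\pi m)\big)Z(d\lambda),\qquad m\in\mathbb N .$$
These are independent real centred Gaussian variables. Their variances define a finite measure $\mu$ on $\mathbb N$. Write $G(E)=\sum_{m\in E}\xi_m$. By (3),
$$d^{(1/n)}-d=G(n\mathbb N)+\rho_n,\qquad\mathbb E\rho_n^2\le\|H\|_\infty^2B(0)n^{-2}. \tag{5}$$
In particular, $\rho_n\to0$ almost surely. The next lemma is the main step.

**Lemma 5.** Let $w$ be nonincreasing, with $w(N)(V_S(N)+1)\to0$. Consider all independent centred Gaussian sequences $(\xi_m)$ whose variance measure satisfies $\mu([N,\infty))\le w(N)$ for all $N$. Uniformly over such sequences,
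$$\sup_{n\in S,\ n\ge n_0}|G(n\mathbb N)|\to0\quad\text{in probability as }n_0\to\infty .$$

*Proof.* We first claim that, for each $m$,
$$\text{the class }\{n\mathbb N:n\in S,\ n\mid m\}\text{ has VC dimension at most }V_S(m)\text{ on all of }\mathbb N. \tag{6}$$
Indeed, if $n\mid m$, then $n\mid x$ is equivalent to $n\mid\gcd(x,m)$. If this class shatters $x_1,\dots,x_v$, then the numbers $\gcd(x_i,m)\le m$ are distinct and are shattered too.

Fix $\varepsilon>0$, and choose $N_0$ with $w(N)(V_S(N)+1)\le\varepsilon$ for $N\ge N_0$. We may set $\xi_m=0$ for $m<N_0$, since this does not change $G(n\mathbb N)$ for $n\ge N_0$. For $i\ge0$, put
$$J_i=\{m:V_S(m)+1\ge2^i\},\qquad I_i=J_i\setminus J_{i+1}.$$
Then $J_0=\mathbb N$ and $\mu(J_i)\le\varepsilon2^{-i}$. The sets $n\mathbb N\cap I_i$, $n\in S$, have VC dimension less than $2^{i+1}$. Every $n\in S$ with $\mu(n\mathbb N)>0$ belongs to one of the sets
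$$S_k=\{n\in S:\varepsilon2^{-k-1}<\mu(n\mathbb N)\le\varepsilon2^{-k}\},\qquad k\ge0 .$$
For $n\in S_k$, we treat the frequencies outside and inside $J_{k+1}$ separately. All constants below are absolute.

*Low frequencies.* Applying (G3) on each $I_i$ gives
$$\mathbb E\sup_{n\in S_k}|G(n\mathbb N\setminus J_{k+1})|\le C\sum_{i=0}^k\sqrt{\varepsilon2^{i-k}(1+k-i)}\le C\sqrt\varepsilon .$$
The variances are at most $\varepsilon2^{-k}$. By (G1), this supremum exceeds $(C+1)\sqrt\varepsilon$ with probability at most $\exp(-2^{k-1})$.

*High frequencies.* For $m\notin J_{k+2}$, let
$$G_m^*=\max_{n\in S,\ n\mid m}|G(n\mathbb N\cap J_{k+1})|,$$
with an empty maximum equal to 0. By (6), the class involved has VC dimension less than $2^{k+2}$. Also, $\mu(J_{k+1})\le\varepsilon2^{-k-1}$. Thus (G3) gives $\mathbb EG_m^*\le C\sqrt\varepsilon$. With $x=(C+1)\sqrt\varepsilon$, (G1) gives $P(G_m^*>x)\le\exp(-2^k)$.

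Suppose that $|G(n\mathbb N\cap J_{k+1})|>x$ for some $n\in S_k$. Then $G_m^*>x$ for all $m\in n\mathbb N\setminus J_{k+2}$, so that
$$\mu\{m\notin J_{k+2}:G_m^*>x\}\ge\mu(n\mathbb N)-\mu(J_{k+2})>\varepsilon2^{-k-2}.$$
The left side has expectation at most $\varepsilon\exp(-2^k)$. By Markov's inequality, the event in question has probability at most $2^{k+2}\exp(-2^k)$.

Combining the two parts, we obtain
$$P\Big(\sup_{n\in S_k}|G(n\mathbb N)|>C\sqrt\varepsilon\Big)\le\exp(-2^{k-1})+2^{k+2}\exp(-2^k).$$
These bounds are summable. A number $n\ge n_0$ can belong to $S_k$ only if $\varepsilon2^{-k-1}<w(n_0)$. The least such $k$ tends to infinity with $n_0$, independently of $\mu$. ∎

**Theorem 2.** Let $\omega$ be a modulus, and consider the condition
$$\lim_{N\to\infty}\omega(1/N)V_S(N)=0. \tag{7}$$

(i) If (7) holds, then $d^{(1/n)}\to d$ a.s. along $S$ for every $X\in\mathcal G(\omega)$.

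(ii) If (7) fails, there are $X\in\mathcal C\cap\mathcal G(\omega)$ and $c>0$ with $\limsup_{n\in S}(d^{(1/n)}-d)\ge c$ a.s.

*Proof.* (i) If $B(0)-B(t)\le L\omega(t)$, then (4) gives $\mu([N,\infty))\le2L\|H\|_\infty^2\omega(1/N)$. Apply (5) and Lemma 5.

(ii) Fix an integer $N_0>s_0+2$. As (7) fails and $\omega(0+)=0$, we can choose integers $N_r$, $r\ge1$, such that $v_r=V_S(N_r)$ satisfies
$$\omega(1/N_r)v_r\ge c,\qquad v_r\ge2N_{r-1}.$$
Since $v_r\le N_r$, both $v_r$ and $N_r$ at least double at each step. Removing small elements from a shattered set gives a shattered set $M_r\subset(N_{r-1},N_r]$ with $v_r/2\le|M_r|\le v_r$. Let $Y_r$ have spectral density
$$v_r^{-2}\sum_{m\in M_r}\big(\kappa(\lambda-2\pi m)+\kappa(\lambda+2\pi m)\big).$$
Lemma 2 with $\varepsilon_r=1/v_r$ gives a process $X\in\mathcal C\cap\mathcal G(\omega)$. For this process, $\mathbb E\xi_m^2\ge cv_r^{-2}$ when $m\in M_r$.

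Let $E_r=\{m\in M_r:\xi_m>0\}$ and $n_r=n(E_r)$. The set $E_r$ is uniformly distributed over the subsets of $M_r$, and the numbers $n(E)$ are distinct. Hence $n_r\to\infty$ in probability. We have
$$G(n_r\mathbb N)=\sum_{m\in M_r}\xi_m^++G(n_r\mathbb N\setminus M_r).$$
By the law of large numbers, the first term exceeds a constant $2c>0$ with probability tending to 1. Given $(\xi_m)_{m\in M_r}$, the second term is centred Gaussian with variance at most $\mu([n_r,\infty))$. It therefore tends to 0 in probability. It follows that $P(\sup_{n\in S,\,n\ge n_0}G(n\mathbb N)>c)=1$ for every $n_0$. Now use (5). ∎

Placing mass on large shattered sets, as in (ii), is the idea used in [7].

Following [13, 14], call a finite subset of $\mathbb N$ *independent* if none of its elements divides the least common multiple of the others. The *Rudin dimension* of $S$ is the supremum of the sizes of its independent subsets.

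**Lemma 6.** (a) $V_{\mathbb N}(N)\sim\log N/\log\log N$.

(b) If $S$ is the set of primes, or of prime powers, then $V_S(N)\sim\log_2\log N$.

(c) $V_S$ is bounded if and only if $S$ has finite Rudin dimension.

*Proof.* Each element of a shattered set of size $v$ has at least $2^{v-1}$ divisors in $S$. By Wigert's theorem [8, Theorem 317], a number $m\le N$ has at most $2^{(1+o(1))\log N/\log\log N}$ divisors. It has at most $\log_2N$ prime power divisors. This gives the upper bounds in (a) and (b).

Let $Q$ be the product of the first $v$ primes $p_1,\dots,p_v$, so that $\log Q\sim v\log v$. The number $\prod_{l\notin E}p_l$ divides $Q/p_i$ exactly when $i\in E$. Thus $V_{\mathbb N}(Q)\ge v$, which completes (a).

Next, let $(n_E)$ be an independent family in $S$ indexed by the subsets of $\{1,\dots,v\}$. Put $m_i=\operatorname{lcm}\{n_E:i\in E\}$. Then $n_E\mid m_i$ exactly when $i\in E$, so the $m_i$ are shattered. Taking the first $2^v$ primes completes (b). The same construction shows that infinite Rudin dimension makes $V_S$ unbounded.

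Conversely, if $M$ is shattered, the numbers $n(M\setminus\{m\})$, $m\in M$, are independent. Indeed, each $m\in M$ is divisible by all of them except $n(M\setminus\{m\})$. ∎

**Corollary 1.** Let $\omega$ be a modulus. The convergence $d^{(1/n)}\to d$ holds a.s. along $\mathbb N$ for every $X\in\mathcal G(\omega)$ if and only if
$$\omega(t)=o\Big(\frac{\log\log(1/t)}{\log(1/t)}\Big),\qquad t\to0 .$$

*Remark 3.* This convergence does not come from continuity of trajectories. It holds when $B(0)-B(t)\asymp1/\log(1/t)$, although the Dudley–Fernique criterion [11] shows that such a process has no continuous version.

## 5. Arbitrary Discretisation Methods

We now ask whether other weights, or nonlinear procedures, can improve Corollary 1. For $n\ge2$, let $n^*$ be the largest prime power dividing $n$. The sum $d^{(1/n^*)}$ uses only samples from $n^{-1}\mathbb Z$, so it is a method along $(1/n)$.

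**Theorem 3.** Let $\omega$ be a modulus.

(i) If $\omega(t)\log\log(1/t)\to0$ as $t\to0$, then $d^{(1/n^*)}\to d$ a.s. for every $X\in\mathcal G(\omega)$.

(ii) Otherwise, there is one process $X\in\mathcal C\cap\mathcal G(\omega)$ such that $P(T_n\to d)=0$ for every method along $(1/n)$.

*Proof.* (i) Since $n$ divides $\operatorname{lcm}(1,\dots,n^*)$, we have $n^*\to\infty$. Apply Theorem 2 and Lemma 6(b).

(ii) *Construction.* Choose $N_r\to\infty$ such that $\varepsilon_r=1/\log\log N_r\le C\omega(1/N_r)$. Passing to a subsequence, assume that $N_1$ is large, $N_{r+1}\ge2N_r$ and $\varepsilon_{r+1}\le\varepsilon_r/2$. Let $P_r$ be the set of primes in $(\frac18\log N_r,\frac14\log N_r]$. Let $K_r$ be their number and $Q_r$ their product. By the prime number theorem, $K_r\ge\sqrt{\log N_r}$ and $3K_rQ_r\le N_r$.

For $p\in P_r$, choose $k_p\in[1,Q_r]$ congruent to 1 modulo $p$ and to 0 modulo the other primes of $P_r$. Put $k_0=2K_rQ_r$ and $P_r'=P_r\cup\{0\}$. Define
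$$Y_r(t)=\sqrt{\varepsilon_r}\sum_{D\subset P_r'}U_{r,D}(t)\prod_{p\in D}\sin(2\pi k_pt)\prod_{p\in P_r'\setminus D}\cos(2\pi k_pt).$$
By the addition formula for the cosine, $Y_r$ is stationary with covariance
$$\varepsilon_rB_U(t)\prod_{p\in P_r'}\cos(2\pi k_pt),$$
where $B_U$ is the covariance of $U$. Its spectral density is an average of translates of $\varepsilon_r\kappa$ by the numbers $2\pi\sum\pm k_p$. Here $K_rQ_r\le|\sum\pm k_p|\le N_r$. By Lemma 2, $X=X_0+\sum Y_r$ belongs to $\mathcal C\cap\mathcal G(\omega)$.

For $p\in P_r$ and $t\in p^{-1}\mathbb Z$, all but two terms vanish:
$$Y_r(t)=\sqrt{\varepsilon_r}\big(U_{r,\emptyset}(t)\cos2\pi t+U_{r,\{p\}}(t)\sin2\pi t\big). \tag{8}$$
Thus each of these grids sees its own independent component.

*Reduction to a location problem.* Let $g(t)=\varphi(t)\sin^22\pi t$ and $\beta=\int\varphi g>0$. As $2\pi+1/2<7$, Lemma 3 gives
$$X_0=\zeta g+X_0',\qquad U_{r,\{p\}}(t)=\eta_p\varphi(t)\sin2\pi t+U_p'(t).$$
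The $\eta_p$ are independent $N(0,\sigma^2)$ variables, where $\sigma$ does not depend on $r$ or $p$.

Fix $r$. Condition on $X_0'$, $U_{r,\emptyset}$, the $U_p'$ with $p\in P_r$, and the $Y_{r'}$ with $r'\ne r$. This does not change the joint law of $\zeta$ and $(\eta_p)_{p\in P_r}$. By (8), on $p^{-1}\mathbb Z$ the process $X$ equals $(\zeta+\sqrt{\varepsilon_r}\eta_p)g$ plus a fixed function. Also, $d=\beta\zeta+\int\varphi X_0'$. Hence, for some Borel functions $\phi_p$,
$$T_p-d=\beta\big(\phi_p(\zeta+\sqrt{\varepsilon_r}\eta_p)-\zeta\big).$$

*Lower bound.* Fix $x>0$ and put $\pi_p(z)=P(|\phi_p(z+\sqrt{\varepsilon_r}\eta_p)-z|>x)$. If $2x<|z-z'|\le\sigma$, then $\phi_p$ yields a test between $N(z,\varepsilon_r\sigma^2)$ and $N(z',\varepsilon_r\sigma^2)$. Its error probabilities are at most $\pi_p(z)$ and $\pi_p(z')$. By the Neyman–Pearson lemma,
$$\pi_p(z)+\pi_p(z')\ge2q_r,\qquad q_r=P\Big(N(0,1)>\frac1{2\sqrt{\varepsilon_r}}\Big)=(\log N_r)^{-1/8+o(1)}.$$
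Consequently, the set $\mathcal Z=\{z:\sum_{p\in P_r}\pi_p(z)<K_rq_r\}$ meets every interval of length $\sigma$ in a set of diameter at most $2x$. Thus $P(\zeta\in\mathcal Z)\le Cx$, where $C$ depends only on $\sigma$ and the variance of $\zeta$.

Given $\zeta=z\notin\mathcal Z$, the errors for different $p$ are independent. They are all at most $\beta x$ with probability at most $e^{-K_rq_r}$. Removing the conditioning gives
$$P\Big(\max_{p\in P_r}|T_p-d|\le\beta x\Big)\le Cx+e^{-K_rq_r}.$$
Since $K_rq_r\to\infty$, Fatou's lemma yields $P(T_n\to d)\le Cx$. Let $x\to0$. ∎

*Remark 4.* Take $\omega(t)=(\log(1/t))^{-1/2}$ near zero. For some process in $\mathcal G(\omega)$, the formula of [3] almost surely fails to converge to $d$ along $\mathbb N$. The same formula on the subgrids with steps $1/n^*$ converges for the whole class.

The restriction to one grid at a time is essential in (ii). If all earlier grids are pooled and the law is known, the conditional expectations of $d$ converge by the martingale theorem.

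## 6. Arbitrary Sampling Steps

Let $\delta_j$ be any sequence strictly decreasing to 0. For $g>0$, let $S(g)$ be the set of $n\in\mathbb N$ such that $g/n$ is one of the steps. Consider two conditions.

**(A)** There are finitely many numbers $g_i>0$ such that every $\delta_j$ has the form $g_i/n$, $n\in\mathbb N$.

**(B)** For every $g>0$, the set $S(g)$ has finite Rudin dimension.

**Lemma 7.** If (A) or (B) fails, there is $c>0$ with the following property. For all $K$ and $L$, there are $K$ steps and a finitely supported probability measure $\Pi$ on $(L,\infty)$ such that
$$\int|\Psi_\delta-\Psi_{\delta'}|^2d\Pi\ge c$$
for any two distinct steps $\delta,\delta'$ among them.

*Proof.* Choose $u_0$ with $c_0=|H(u_0)|/2>0$. By (3), $|\Psi_\delta|>c_0$ on $u_0+\nu\mathbb Z$. Also, $\Psi_\delta(\lambda)=0$ if $\operatorname{dist}(\lambda,\nu\mathbb Z)>1/2$.

Suppose that (A) fails. For each $j$, choose nonzero, nonnegative, continuous functions $w_j^0,w_j^1$ of period $2\pi/\delta_j$. We require that $\Psi_{\delta_j}=0$ where $w_j^0>0$, and $|\Psi_{\delta_j}|>c_0$ where $w_j^1>0$. Write $\mathsf M$ for the mean of an almost periodic function. We construct distinct indices $j_1,\dots,j_K$ such that all the products
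$$W_e=\prod_{i\le K}w_{j_i}^{e_i},\qquad e\in\{0,1\}^K,$$
have positive mean. The case $K=0$ is trivial.

Given $K$ indices, approximate each $W_e$ uniformly, within $\mathsf M(W_e)/3$, by a real trigonometric polynomial $p_e$. As (A) fails, there is a new index $j$ such that no nonzero frequency of any $p_e$ lies in $\delta_j\mathbb Z$. For $w\in\{w_j^0,w_j^1\}$, we then have $\mathsf M(p_ew)=\mathsf M(p_e)\mathsf M(w)$. Hence
$$\mathsf M(W_ew)\ge\tfrac13\mathsf M(W_e)\mathsf M(w)>0,$$
which completes the induction. Choose $\lambda_e>L$ with $W_e(\lambda_e)>0$, and let $\Pi$ be uniform on these points. Each integral in the lemma is at least $c_0^2/2$.

Suppose that (B) fails for some $g$. Take an independent set $\{n_1,\dots,n_K\}\subset S(g)$. Let $I$ be a uniform random subset of $\{1,\dots,K\}$. Independently, let $t$ be uniform on a block of $n_1\cdots n_K$ consecutive large integers. Put $m=t\operatorname{lcm}\{n_i:i\in I\}$, and let $\Pi$ be the law of $\lambda=u_0+2\pi m/g$.

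Fix $i\ne l$. With probability $1/4$ we have $i\in I$ and $l\notin I$, and then $|\Psi_{g/n_i}(\lambda)|>c_0$. Given such an $I$, the number $m/n_l$ is uniform on a nontrivial finite subgroup of $\mathbb R/\mathbb Z$. It lies in $[1/4,3/4]$ with probability at least $1/3$, and in that case $\Psi_{g/n_l}(\lambda)=0$. Each integral is therefore at least $c_0^2/12$. ∎

**Theorem 4.** If (A) and (B) hold, then $d^{(\delta_j)}\to d$ a.s. for every $X\in\mathcal G$. Otherwise, there is $X\in\mathcal C$ with $\sup_j|d^{(\delta_j)}|=\infty$ a.s.

*Proof.* Under (A), it suffices to prove convergence along each infinite set $S=S(g)$. Formula (5) holds for the steps $g/n$, with $2\pi m/g$ in place of $2\pi m$ and with $\mathbb E\rho_n^2\le Cn^{-2}$. Only indices $m\ge g$ occur, because the steps are at most 1.

Split these indices into residue classes modulo an integer $L\ge g$. Within a class the frequency bands are disjoint, so the $\xi_m$ are independent and have summable variances. By (B) and Lemma 6(c), $V_S$ is bounded. Apply Lemma 5 to each class, setting the other $\xi_m$ equal to 0 and taking $w(N)=\mu([N,\infty))$. Adding the results proves convergence.

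For the converse we use an entropy argument in the manner of [5]. Apply Lemma 7 with $K=\lceil e^{r^4}\rceil$ and $L=2s_0+r$. The functions $\Psi_\delta$ are continuous. After halving $c$, we may therefore replace $\Pi$ by a smooth probability density $f_r$ with compact support in $(L,\infty)$. Add $\sum_rr^{-2}(f_r(\lambda)+f_r(-\lambda))$ to the spectral density of $X_0$. The resulting process lies in $\mathcal C$. By (G2), $\mathbb E\sup_j|d^{(\delta_j)}|\ge cr$ for every $r$. The claim follows from (G1). ∎

*Remark 5.* No rate of decay of the steps can replace regularity, since (B) fails for the reciprocals of any infinite set of primes. It also fails for the steps $\delta_j=j^{-133/6}$ of [3, Section 6], which include $p^{-133}$ for every prime $p$.

Geometric steps $\rho^{-j}$, $\rho>1$, satisfy (A) and (B) exactly when $\rho^k\in\mathbb N$ for some $k\ge1$. In that case they split into $k$ sequences of nested grids. Conversely, (A) gives $g\rho^j\in\mathbb N$ for some $g$ and infinitely many $j$. Then some $\rho^k$ is rational. Restricting $j$ to one residue class modulo $k$ shows that its denominator is 1.

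## 7. Estimation of $(s_0,\alpha)$

This section returns to the statistics of [3]. Fix arbitrary scales $a_j\to\infty$, integers $m_j\ge1$ and shifts $b_{jk}$. Put
$$d_{j\cdot}^{(2)}=\frac1{m_j}\sum_{k=1}^{m_j}d(a_j,b_{jk})^2,\qquad d_{j\cdot}^{(2,\delta)}=\frac1{m_j}\sum_{k=1}^{m_j}d^{(\delta)}(a_j,b_{jk})^2 .$$
A *level rule* assigns a level $j(n)$ to each rate $n\in S$, with $j(n)\to\infty$. The scheme of [3] with steps $\delta_j=1/n_j$ is the case $j(n_j)=j$.

**Theorem 5.** Let $S\subset\mathbb N$ be infinite and let $\omega$ be a modulus.

(i) If (7) holds, then for any numbers $r_j>0$ there is a level rule such that, for every $X\in\mathcal G(\omega)$,
$$\max_{j\le j(n)}r_j^{-1}\big|d_{j\cdot}^{(2,1/n)}-d_{j\cdot}^{(2)}\big|\to0\quad\text{a.s. along }S .$$

(ii) If (7) fails, then for every level rule there is $X\in\mathcal C\cap\mathcal G(\omega)$ such that
$$\limsup_{n\in S}d_{j(n)\cdot}^{(2,1/n)}=\infty\quad\text{a.s.}$$

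*Proof.* (i) Let $\mathcal G_L$ consist of the processes with $B(0)\le L$ and $B(0)-B(t)\le L\omega(t)$. For each $(a,b)$, the variance of $d(a,b)$ is bounded over $\mathcal G_L$. By (5) and Lemma 5, the supremum of $|d^{(1/n)}-d|$ over $n\in S$, $n\ge n_0$, tends to 0 in probability uniformly over $\mathcal G_L$.

The levels $j\le L$ involve finitely many pairs $(a,b)$. So there are increasing integers $n_L$ such that, for all $X\in\mathcal G_L$,
$$P\Big(\sup_{n\in S,\,n\ge n_L}\ \max_{j\le L}r_j^{-1}\big|d_{j\cdot}^{(2,1/n)}-d_{j\cdot}^{(2)}\big|>\frac1L\Big)\le2^{-L}.$$
Put $j(n)=L$ for $n_L\le n<n_{L+1}$, and apply the Borel–Cantelli lemma.

(ii) Write $a(n)=a_{j(n)}$ and $D_n(X)=\big(d_{j(n)\cdot}^{(2,1/n)}\big)^{1/2}$. The quantity $\sup_nD_n(X)$ is convex in $X$ and is the supremum of a countable centred Gaussian family. By Jensen's inequality and (G1), it suffices to find processes $Y_r$ as in Lemma 2 with $\mathbb E\sup_nD_n(Y_r)\to\infty$.

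Take $N_r,v_r,M_r$ from the proof of Theorem 2(ii). For $M\subset M_r$ and $0<u\le1/2$, put
$$Y(t)=v_r^{-1}\operatorname{Re}\sum_{m\in M}\gamma_me^{i(2\pi m+u)t},\qquad\Gamma_n=v_r^{-1}\sum_{m\in M,\ n\mid m}\gamma_m,$$
where the real and imaginary parts of the $\gamma_m$ are independent standard normal variables. By (3), the discrete transform of $Y$ is $\operatorname{Re}(H(u)\chi(u/n)\Gamma_n)$. Replacing each $\gamma_m$ by $i\gamma_m$ gives a process $\widetilde Y$ with the same law, and
$$D_n(Y)^2+D_n(\widetilde Y)^2=a(n)\,|\widehat\psi(a(n)u)|^2|\chi(u/n)|^2|\Gamma_n|^2 .$$
Since $|\chi(u/n)|\ge3/4$, every finite $S'\subset S$ satisfies
$$\mathbb E\max_{n\in S'}D_n(Y)\ge\tfrac38\,\mathbb E\max_{n\in S'}\sqrt{a(n)}\,|\widehat\psi(a(n)u)|\,|\Gamma_n|. \tag{9}$$

Choose $x_0>0$ and $\rho>1$ with $|\widehat\psi|\ge c$ on $[x_0,\rho x_0]$. Consider the numbers $n(E)$ for nonempty $E\subset M_r$. There are two cases.

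If one of them, say $n$, has $a(n)\ge v_r^4$, take $S'=\{n\}$, $M=M_r$ and $u=x_0/a(n)$. Then $\mathbb E|\Gamma_n|\ge c/v_r$, and the right side of (9) is at least $cv_r$.

Otherwise, all their scales lie in $[2A,v_r^4]$. Then a set $S'$ of at least $2^{|M_r|}/(C\log v_r)$ of these numbers has its scales in one interval $[a^*,\rho a^*]$, with $a^*\ge2A$. Take $u=x_0/a^*$. By the Sauer–Shelah lemma [6], a family of more than $\sum_{i<k}\binom{|M_r|}i$ subsets of $M_r$ shatters a set of size $k$. Hence, for large $r$, the set $S'$ shatters some $M\subset M_r$ with $|M|\ge|M_r|/3$. For this $M$,
$$\mathbb E\max_{n\in S'}|\Gamma_n|\ge v_r^{-1}\sum_{m\in M}\mathbb E(\operatorname{Re}\gamma_m)^+\ge c .$$
So the right side of (9) is at least $c\sqrt{a^*}$, where $\rho a^*\ge\inf\{a(n):n\in S,\ n\ge|S'|\}$.

In both cases the lower bound tends to infinity with $r$. The left side of (9) involves a finite Gaussian vector, whose covariance is continuous under weak convergence of the spectral measure. Convolve the spectral measure of $Y$ with a sufficiently narrow, smooth, even probability density. This gives a process $Y_r$ that keeps at least half of the bound and satisfies Lemma 2 with $\varepsilon_r=1/v_r$. ∎

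*Remark 6.* Let $\psi$ be even, let $\widehat\psi$ have bounded variation, and put $c_2=\int|\widehat\psi|^2$. Let $a_j$ and $m_j$ increase to infinity, and let $|b_{jk}-b_{jk'}|\ge|k-k'|\gamma_j$. Suppose that $\sum_j(1+a_j^2/\gamma_j^2)/(r_j^2m_j)<\infty$ for some $r_j\downarrow0$. Then [1, Proposition 1] gives
$$d_{j\cdot}^{(2)}-c_2s_0^{-4\alpha}=O(\max(r_j,a_j^{-2}))\quad\text{a.s.}$$
This holds throughout $\mathcal C$, because the continuous transforms have the same joint law as for $X_0$. By Theorem 5, some level rule makes the first discrete statistic strongly consistent on $\mathcal C\cap\mathcal G(\omega)$ if and only if (7) holds.

*Remark 7.* The divergence passes to the estimates of [3] with $\delta_j=1/n_j$. By (2), it persists after truncation if
$$\sum_ja_j^{2q-1}\big(\theta_j-\max_k|b_{jk}|\big)^{2-2q}<\infty,$$
which follows from the window condition of [3, Lemma 3]. By construction, $\widehat s_{0j}^{\,-4\widehat\alpha_j}$ is the first statistic divided by $c_2$ and clipped to $[1/m_j,1-1/m_j]$, where $m_j\to\infty$. For the process in Theorem 5(ii), its upper limit is $1>s_0^{-4\alpha}$. Thus $(\widehat s_{0j},\widehat\alpha_j)$ converges to $(s_0,\alpha)$ with probability zero.

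## 8. Conclusion

For stationary Gaussian processes and band-limited filters, the regularity needed for almost sure discretisation at integer rates is determined by the divisibility relations among the rates. Condition (7) is exact both for a single transform and for the existence of a strongly consistent level rule. The results concern filter transforms and the statistics built from them. They are not minimax bounds over all estimators of $(s_0,\alpha)$.

The following problems remain open:

- finding the fastest admissible level rule in Theorem 5(i), where the proof gives only a slowly growing one;
- extending condition (7) to arbitrary real steps;
- extending Theorem 3 to an arbitrary set of integer rates;
- determining the corresponding thresholds for non-Gaussian processes and for random fields.

## References

[1] H. M. Alomari, A. Ayache, M. Fradon, A. Olenko. Estimation of cyclic long-memory parameters. *Scand. J. Stat.* 47 (2020).

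[2] A. Ayache, M. Fradon, R. Nanayakkara, A. Olenko. Asymptotic normality of simultaneous estimators of cyclic long-memory processes. *Electron. J. Stat.* 16 (2022).

[3] A. Ayache, S. Kravchenko, A. Olenko. On filter-type estimation of discretely sampled cyclic long-memory processes. arXiv:2407.12444 (2024).

[4] J.-M. Bardet, P. Bertrand. A non-parametric estimator of the spectral density of a continuous-time Gaussian process observed at random times. *Scand. J. Stat.* 37 (2010).

[5] J. Bourgain. Almost sure convergence and bounded entropy. *Israel J. Math.* 63 (1988).

[6] R. M. Dudley. *Uniform Central Limit Theorems.* Cambridge University Press, 1999.

[7] M. Durst, R. M. Dudley. Empirical processes, Vapnik–Chervonenkis classes and Poisson processes. *Probab. Math. Statist.* 1 (1980).

[8] G. H. Hardy, E. M. Wright. *An Introduction to the Theory of Numbers*, 5th ed. Oxford University Press, 1979.

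[9] B. Jessen. On the approximation of Lebesgue integrals by Riemann sums. *Ann. of Math.* 35 (1934).

[10] Yu. Kozachenko, A. Olenko. Aliasing-truncation errors in sampling approximations of sub-Gaussian signals. arXiv:1608.03723 (2016).

[11] M. Ledoux, M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.

[12] J. Marcinkiewicz, R. Salem. Sur les sommes riemanniennes. *Compositio Math.* 7 (1940).

[13] Sz. Gy. Révész, I. Z. Ruzsa. On approximating Lebesgue integrals by Riemann sums. *Glasgow Math. J.* 33 (1991).

[14] W. Rudin. An arithmetic property of Riemann sums. *Proc. Amer. Math. Soc.* 15 (1964).

[15] M. L. Stein. Predicting integrals of stochastic processes. *Ann. Appl. Probab.* 5 (1995).

[16] M. Weber. *Dynamical Systems and Processes.* European Mathematical Society, 2009.
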